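# Limits of Parametrization in Linear Recurrent Neural Networks: A Sharp Threshold for Uniform Weak Quasi-Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak quasi-convexity of the loss is a standard certificate for gradient-based training of linear recurrent neural networks (RNNs), and it depends on the parametrization. We determine how much any parametrization can achieve. The targets are the single-input single-output systems of order $n$ and norm at most one with poles in $[-\kappa,-1]$. We ask for one convex set of stable models on which the $\mathcal H_2$ loss of every target is weakly quasi-convex. The set must be compact or satisfy a weaker cluster-point condition. For fixed $\kappa>1$ and polynomially many parameters, the least number of hidden states that allows this is
$$\Big(1+\frac{\ln\kappa}{\pi}\Big)n+O\big(n^{1/3}\ln^{2/3}n\big).$$
A fixed fraction below this threshold, every parametrization has an exponentially small quasi-convexity constant. A fixed fraction above it, the controller canonical form has a constant exponentially close to that of linear least squares. Parametrizations whose state matrices have real eigenvalues, such as the modal form, cannot reach the threshold. We also find the threshold for arbitrary compact stable pole regions.

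## 1. Introduction

The same linear RNN can be written in many coordinate systems, and its loss landscape differs between them. For the controller canonical form, [3] proves weak quasi-convexity of the loss under a positive-real condition on the denominators. In [2], this analysis is carried over to continuous time, the region where it applies is estimated, and the argument is shown to break down for the modal form studied in [7]. The authors of [2] propose a search for parametrizations with better convexity properties. We ask how far such a search can go when the guarantee must cover all targets with poles in a given region.

The closest earlier result is the improper learning theorem of [3, Section 6]. It adds hidden states by multiplying numerator and denominator by a common polynomial, and shows that $O(n)$ states suffice under a non-degeneracy condition on the poles. The same work observes that linear regression suffices once there are enough states. Optimal fixed poles have been studied through $n$-widths [5], for classes of functions that are bounded away from the pole region. Our targets are bounded only in $\mathcal H_2$ and may have very large residues that cancel. Among negative results, [8] shows non-convexity and ill-conditioning in pole coordinates, and [9] separates real from complex diagonal models on oscillatory and other targets. These results concern particular coordinates. We are not aware of an earlier bound on weak quasi-convexity that applies to all parametrizations.

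Our contributions are as follows. For the uniform notion in Definition 1, we bound the quasi-convexity constant of every parametrization with fewer than $(1+\pi^{-1}\ln\kappa)n$ states. We then show that the canonical form attains this threshold, with no separation assumption on the poles. Thus no parametrization with polynomially many parameters improves on the canonical form to leading order. Without extra states, the constant is at most $\kappa^{-n}$ up to polynomial factors. Finally, we show that state matrices with real eigenvalues are strictly suboptimal, although all targets have real poles. Sections 2 and 3 state the results and Section 4 concludes. The proofs are in Appendices A–C, and Appendix D treats discrete time.

## 2. Main Results

We consider linear RNNs with $N$ hidden states,
$$\frac{d}{dt}x(t)=A_\theta x(t)+b_\theta u(t),\qquad x(0)=0,\qquad y(t)=c_\theta x(t).$$
A *parametrization* with $d$ parameters consists of a convex set $\mathcal S\subset\mathbb R^d$ and a differentiable map
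$$\theta\mapsto(A_\theta,b_\theta,c_\theta)\in\mathbb R^{N\times N}\times\mathbb R^{N\times1}\times\mathbb R^{1\times N},$$
defined near $\mathcal S$, such that $A_\theta$ is Hurwitz for $\theta\in\mathcal S$. With $G_\theta(s)=c_\theta(sI-A_\theta)^{-1}b_\theta$, the infinite-horizon loss of [2] for a target $G_*$ is
$$\mathcal L(\theta)=\|G_\theta-G_*\|^2,\qquad \|G\|^2=\frac1{2\pi}\int_{\mathbb R}|G(i\omega)|^2\,d\omega .$$
In the canonical form, $G_\theta=P_\theta/Q_\theta$, where $Q_\theta$ is monic of degree $N$ and $\deg P_\theta<N$. The $d=2N$ parameters are the free coefficients, up to sign.

Fix $\kappa>1$ and put
$$\ell=\ln\kappa,\qquad \rho=1+\frac{\ell}{\pi}.$$
We write $\mathcal T_n(\kappa)$ for the class of targets satisfying the following quantitative version of the assumption in [2].

**Assumption 1** *$G_*$ has a minimal realization of order $n$ with distinct eigenvalues in $[-\kappa,-1]$, and $\|G_*\|\le1$.*

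**Definition 1 (Uniform weak quasi-convexity)** *Let $\tau>0$. A parametrization is $\tau$-wqc for a class $\mathcal T$ if every $G_*\in\mathcal T$ can be assigned a point $\theta_*=\theta_*(G_*)\in\mathcal S$ such that*

*(a) $G_{\theta_*}=G_*$;*

*(b) $(\theta-\theta_*)^T\nabla\mathcal L(\theta)\ge\tau\,(\mathcal L(\theta)-\mathcal L(\theta_*))$ for all $\theta\in\mathcal S$;*

*(c) $\theta_*(tG_*)$ has a cluster point in $\mathcal S$ as $t\downarrow0$.*

Condition (b) is the inequality used in [2, 3], also called quasar-convexity [6]. Linear least squares satisfies it with equality for $\tau=2$. We require it for only one minimizer of each target. The set $\mathcal S$ is convex and common to all targets, as it is when a learner runs projected gradient descent without knowing $G_*$. Condition (c) is automatic if $\mathcal S$ is compact. It also holds if $\mathcal S$ is closed and scaling a target simply scales the readout weights.

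### 2.1. Convexity Analysis with Additional States

Our first result applies to all parametrizations.

**Theorem 2 (Lower bound)** *Let $0<\varepsilon\le1$ and $N\le\big(1+(1-\varepsilon)\ell/\pi\big)n$. If a parametrization with $N$ states and $d$ parameters is $\tau$-wqc for $\mathcal T_n(\kappa)$, then*
$$\tau\le\frac{d+1}{\sinh^2\alpha_0},\qquad\text{where}\quad\alpha_0=\frac{\varepsilon^{3/2}\,\ell\,n}{13(\ell+\pi)} .$$

The bound involves neither a Lipschitz constant of the parametrization nor the diameter of $\mathcal S$. Exact representation of the targets is not essential either. If (a) is weakened to $\mathcal L(\theta_*)\le(1-\gamma)\|G_*\|^2$ with $0<\gamma\le1$, the proof gives
$$\frac{\gamma\tau}{d+1+\tau}\le\frac1{\cosh^2\alpha_0}.$$

The proof finds a single state matrix whose modes correlate with every target. This forces the phase of its characteristic polynomial to grow, at each frequency, almost as fast as that of any target denominator. The envelope of these growth rates has integral $\pi\rho n$, whereas $N$ states provide a total phase of $\pi N$.

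The canonical form matches the bound, including the power $\varepsilon^{3/2}$ in the exponent. For a real monic Hurwitz polynomial $Q_0$ of degree $N$, define the following set of canonical parameters:
$$\mathcal S(Q_0,\delta)=\Big\{\theta\ :\ \sup_{\omega\in\mathbb R}\Big|\frac{Q_\theta(i\omega)}{Q_0(i\omega)}-1\Big|\le\delta,\quad\Big\|\frac{P_\theta}{Q_0}\Big\|\le2\Big\}.$$

**Theorem 3 (The canonical form attains the threshold)** *There are $C_0,c_0>0$, depending only on $\kappa$, with the following property. Suppose that $0<\varepsilon\le1$, $N\ge(\rho+\varepsilon)n$ and*
$$\delta:=C_0n^3\exp(-c_0\varepsilon^{3/2}n)\le\tfrac15 .$$
*Then, for some $Q_0$, the canonical form with $N$ states on the compact convex set $\mathcal S(Q_0,\delta)$ is $(2-5\delta)$-wqc for $\mathcal T_n(\kappa)$. Moreover, every target is approximated with relative error at most $\delta$ by a model with denominator $Q_0$.*

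The two theorems locate the transition.

**Corollary 4 (Sharp threshold)** *Fix $\kappa>1$ and $k\ge2$. The least $N$ for which some parametrization with $d\le n^k$ is $n^{-k}$-wqc for $\mathcal T_n(\kappa)$ is*
$$\rho n+O\big(n^{1/3}\ln^{2/3}n\big).$$
*The same estimate holds if only the canonical form is allowed and $\tau=1$ is required.*

For example, poles spread over two decades require about $2.47n$ states.

The last statement of Theorem 3 shows that, above the threshold, the recurrent weights can be frozen and only the readout trained. Below it, the proof of Theorem 2 shows that the models with any one frozen state matrix are nearly orthogonal to some target. To leading order, uniform weak quasi-convexity therefore becomes available exactly when a fixed reservoir already suffices.

### 2.2. Convexity Analysis at the True Order

The setting of [2] is $N=n$. Here the exponent can be strengthened.

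**Theorem 5 (No additional states)** *If a parametrization with $n$ states and $d$ parameters is $\tau$-wqc for $\mathcal T_n(\kappa)$, then*
$$\tau\le\frac{d+1}{\sinh^2\alpha_0},\qquad\text{where}\quad\alpha_0=\max\Big\{n\tanh\frac\ell4,\ \frac{(n-1)\ell}{2}-1-\ln n\Big\}.$$
*Conversely, if $\kappa^n\le6/5$, the canonical form on $\mathcal S((s+1)^n,1/5)$ is $1$-wqc for $\mathcal T_n(\kappa)$.*

For fixed $\kappa$ this gives $\tau=O(dn^2\kappa^{-n})$. With polynomially many parameters, $\tau=1$ is possible only if $\kappa-1=O(n^{-1}\ln n)$. The canonical form already handles intervals of relative width of order $1/n$, so a new parametrization can gain at most a logarithmic factor in width.

## 3. Real Eigenvalues and General Pole Regions

Since the targets have real poles, one might expect models with real eigenvalues to be as good as any. The next result rules this out for the modal form, for its reparametrizations, and for triangular or symmetric state matrices.

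**Theorem 6 (Real eigenvalues are suboptimal)** *For every $\kappa>1$ there is $\varepsilon_0>0$ with the following property. Suppose that $N\le(\rho+\varepsilon_0)n$ and that $A_\theta$ has only real eigenvalues for every $\theta\in\mathcal S$. If the parametrization is $\tau$-wqc for $\mathcal T_n(\kappa)$, then*
$$\tau\le\frac{d+1}{\sinh^2(\varepsilon_0n)} .$$

Thus, at $N=\lfloor(\rho+\varepsilon_0)n\rfloor$, the canonical form has $\tau\to2$, while $\tau/(d+1)$ is exponentially small for all these alternatives.

Now let $\Lambda$ be any nonempty compact subset of the open left half-plane that is symmetric about the real axis. Let $\mathcal P_n$ be the set of real monic polynomials of degree $n$ with all zeros in $\Lambda$. Let $\mathcal T_n(\Lambda)$ consist of the real functions $p/q$ of norm at most one with $q\in\mathcal P_n$ and $\deg p<n$. Define
$$m(\omega)=\max_{\lambda\in\Lambda}\frac12\operatorname{Re}\Big[\frac1{i\omega-\lambda}+\frac1{i\omega-\bar\lambda}\Big],\qquad\rho(\Lambda)=\frac1\pi\int_{\mathbb R}m(\omega)\,d\omega .$$
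For $\Lambda=[-\kappa,-1]$ we have
$$m(\omega)=\begin{cases}1/(1+\omega^2),&|\omega|\le1,\\ 1/(2|\omega|),&1\le|\omega|\le\kappa,\\ \kappa/(\kappa^2+\omega^2),&|\omega|\ge\kappa,\end{cases}\tag{1}$$
and hence $\rho(\Lambda)=1+\ell/\pi$.

**Theorem 7 (General pole regions)** *Let $n$ be even. Theorem 3 holds for $\mathcal T_n(\Lambda)$, with $\rho(\Lambda)$ in place of $\rho$ and constants depending on $\Lambda$. Conversely, for every $\varepsilon>0$ there is $c_1=c_1(\Lambda,\varepsilon)>0$ such that every parametrization with $N\le(\rho(\Lambda)-\varepsilon)n$ that is $\tau$-wqc for $\mathcal T_n(\Lambda)$ satisfies $\tau\le(d+1)/\sinh^2(c_1n)$.*

## 4. Conclusions and Future Work

For uniform weak quasi-convexity with polynomially many parameters, the canonical form needs asymptotically the fewest states. That number is determined by the pole region alone, through an envelope of Poisson kernels.

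Our lower bounds concern this certificate. They are compatible with target-dependent local results such as [2, Corollary 3], and they do not exclude fast convergence of gradient descent for other reasons. Theorem 3 makes no claim about the conditioning of the canonical coordinates. We leave open the true order of the error term in Corollary 4 and the size of the gap in Theorem 6.

## Appendix A. From weak quasi-convexity to a single denominator

Throughout the appendices, Hurwitz polynomials are real and monic, and $\Lambda=[-\kappa,-1]$ unless Theorem 7 is being discussed. Let $\mathcal H_2$ be the Hardy space of the right half-plane. For a Hurwitz polynomial $q$, put
$$K_q=\{p/q:\ \deg p<\deg q\},\qquad B_q(s)=q(-s)/q(s).$$
Then $B_q$ is a finite Blaschke product and $K_q^\perp=B_q\mathcal H_2$.

We say that a Hurwitz polynomial $Q$ **$\alpha$-covers** $q$ if
$$\operatorname{dist}(G,K_Q)\le\|G\|\tanh\alpha\qquad\text{for all }G\in K_q .$$
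It suffices to check this for $G$ with real coefficients. Indeed, projection onto $K_Q$ preserves such functions, and their inner products are real.

**Lemma 8** *Suppose that a parametrization satisfies Definition 1 for $\mathcal T_n(\kappa)$ or $\mathcal T_n(\Lambda)$, with (a) weakened to $\mathcal L(\theta_*)\le(1-\gamma)\|G_*\|^2$, where $0<\gamma\le1$. Let $\alpha>0$ satisfy*
$$\cosh^2\alpha>\frac{d+1+\tau}{\gamma\tau}.$$
*Then, for some $\bar\theta\in\mathcal S$, the characteristic polynomial of $A_{\bar\theta}$ $\alpha$-covers every $q\in\mathcal P_n$.*

**Proof** Write $Q_\theta$ for the characteristic polynomial of $A_\theta$, so that $G_\theta\in K_{Q_\theta}$. Let $Z=\{\theta\in\mathcal S:G_\theta=0\}$.

Fix a target and $\theta\in\mathcal S$, and put $\varphi(t)=\mathcal L((1-t)\theta_*+t\theta)-\mathcal L(\theta_*)$. Condition (b) gives $t\varphi'\ge\tau\varphi$, so $t^{-\tau}\varphi(t)$ is nondecreasing on $(0,1]$. For $\theta\in Z$ we have $\mathcal L(\theta)=\|G_*\|^2$. Therefore
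$$\|G_{(1-t)\theta_*+t\theta}-G_*\|^2\le\big(1-\gamma(1-t^\tau)\big)\|G_*\|^2\qquad(\theta\in Z,\ 0\le t\le1).\tag{2}$$

Put $t_0=d/(d+1)$ and $M_0=(1-\gamma(1-t_0^\tau))^{1/2}$. Since
$$t_0^\tau\le e^{-\tau/(d+1)}\le\frac{d+1}{d+1+\tau},$$
we have $M_0<\tanh\alpha$. The real unit vectors of $\bigcup_{q\in\mathcal P_n}K_q$ form a compact set in which the targets of norm one are dense. Choose such targets $G_1,\dots,G_J$ forming a net of radius $\tanh\alpha-M_0$. It suffices to find $\bar\theta$ with $\operatorname{dist}(G_j,K_{Q_{\bar\theta}})\le M_0$ for all $j$.

By (c), there are scales $s_{jk}\downarrow0$ such that $\theta_{jk}:=\theta_*(s_{jk}G_j)$ converges to some $\theta_j\in\mathcal S$ as $k\to\infty$. Since $\|G_{\theta_{jk}}\|\le2s_{jk}$, we have $\theta_j\in Z$. For $\theta\in Z$, inequality (2) gives $\|G_{(1-t)\theta_{jk}+t\theta}\|\le2s_{jk}$. In the limit, the whole segment from $\theta_j$ to $\theta$ lies in $Z$. By induction, the polytope $\mathcal C=\operatorname{conv}\{\theta_1,\dots,\theta_J\}$ lies in $Z$.

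Let $\bar\theta$ be the centroid of $\mathcal C$ in its affine hull. Minkowski's centroid inequality [1] states that a compact convex set of dimension at most $d$ contains $\bar\theta+(\bar\theta-x)/d$ whenever it contains $x$. Hence
$$\bar\theta=(1-t_0)\theta_j+t_0\theta_j'\qquad\text{for some }\theta'_j\in\mathcal C\subset Z.$$
The points $\xi_{jk}=(1-t_0)\theta_{jk}+t_0\theta_j'$ converge to $\bar\theta$. Applying (2) to the target $s_{jk}G_j$ gives
$$\operatorname{dist}(G_j,K_{Q_{\xi_{jk}}})\le\|s_{jk}^{-1}G_{\xi_{jk}}-G_j\|\le M_0 .$$
The basis $1/Q,\dots,s^{N-1}/Q$ of $K_Q$ depends continuously on the Hurwitz polynomial $Q$, and so does the distance to $K_Q$. Letting $k\to\infty$ finishes the proof. ■

For $\gamma=1$, the hypothesis on $\alpha$ reads $\sinh^2\alpha>(d+1)/\tau$. To prove $\tau\le(d+1)/\sinh^2\alpha_0$, it is therefore enough to show that a polynomial of degree $N$ can $\alpha$-cover all of $\mathcal P_n$ only if $\alpha\ge\alpha_0$. All lower bounds below are proved in this way.

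The next lemma is a quantitative, finite-dimensional form of the Helson–Szegő argument [4]. It uses the following case of [10, Theorem 1 and Proposition 5.1].

> Let $B$ be a nonconstant finite Blaschke product, let $f\in\mathcal H_\infty$, and let $\operatorname{pr}$ be the orthogonal projection onto $(B\mathcal H_2)^\perp$. Let $M$ be the norm of $g\mapsto\operatorname{pr}(fg)$ on $\mathcal H_2$. Then $f+B\mathcal H_\infty$ contains exactly one function of supremum norm at most $M$. This function is $M$ times a finite Blaschke product, possibly constant.

**Lemma 9** *Let $Q$ have degree $N$, let $q$ have degree $n$, and suppose that $Q$ $\alpha$-covers $q$. Then $N\ge n$, and there is a Hurwitz polynomial $u$ of degree $N-n$ such that $R=qu/Q$ satisfies*
$$\Big|\frac{R'(z)}{R(z)}\Big|\le\frac{\alpha}{2\operatorname{Re}z}\qquad(\operatorname{Re}z>0),\tag{3}$$
$$|\ln R(x_1)-\ln R(x_2)|\le\alpha+\frac12\ln\frac{x_2}{x_1}\qquad(0<x_1<x_2).\tag{4}$$

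**Proof** Apply the quoted theorem with $B=B_q$ and $f=B_Q$. Here $M$ is the norm of the product of the projections onto $K_q$ and $K_Q^\perp$, so $M\le\tanh\alpha<1$. By uniqueness, the extremal function has real coefficients. It therefore equals $\pm Mv(-s)/v(s)$ for a Hurwitz polynomial $v$ of some degree $k\ge0$. Its difference from $B_Q$ vanishes at the zeros of $q(-s)$, with multiplicity. Replacing $s$ by $-s$, we see that $q$ divides
$$W(s)=Q(s)v(-s)\mp M\,Q(-s)v(s).$$

The two products in $W$ have equal nonzero modulus on the imaginary axis, and their leading coefficients have modulus one. If $M$ is decreased continuously to zero, the degree stays $N+k$ and no zero crosses the axis. Thus $W$ has $N$ zeros on the left and $k$ on the right. Consequently $N\ge n$ and
$$W(s)=C\,q(s)u(s)\tilde v(-s),$$
where $u$ and $\tilde v$ are Hurwitz of degrees $N-n$ and $k$. On the imaginary axis,
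$$C\,R(s)\,\frac{\tilde v(-s)}{v(-s)}=1-M\chi(s),\qquad|\chi(s)|=1.\tag{5}$$

Using the principal logarithm, put $g=\log(1-M\chi)-\frac12\ln(1-M^2)$. Then $|\operatorname{Im}g|\le\pi/2$. For $|\chi|=1$ and $0\le t<1$,
$$\Big|\frac{d}{dt}\Big[\log(1-t\chi)-\tfrac12\ln(1-t^2)\Big]\Big|=\frac{|t-\chi|}{|1-t\chi|\,(1-t^2)}=\frac1{1-t^2}.$$
Hence $|g|\le\operatorname{artanh}M\le\alpha$.

Choose the branch of $\log R$ that is holomorphic on the closed right half-plane and vanishes at infinity. By (5), $g-\log R$ extends to a bounded holomorphic function on the closed left half-plane. For $z_1,z_2$ in the open right half-plane, Cauchy's formula gives
$$\log R(z_1)-\log R(z_2)=\frac1{2\pi}\int_{\mathbb R}g(i\omega)\Big[\frac1{z_1-i\omega}-\frac1{z_2-i\omega}\Big]d\omega .$$
Differentiating in $z_1$ and using $\int|z-i\omega|^{-2}d\omega=\pi/\operatorname{Re}z$ proves (3).

For $z_j=x_j$, the left side is real. The real part of the bracket has $L^1$ norm at most $2\pi$, and its imaginary part has $L^1$ norm $2\ln(x_2/x_1)$. The bounds $|\operatorname{Re}g|\le\alpha$ and $|\operatorname{Im}g|\le\pi/2$ now give (4). ■

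## Appendix B. Proofs of the lower bounds

Let $f$ be a Hurwitz polynomial or a quotient of such polynomials. On the right half-plane, let $\psi_f$ be the continuous argument of $f$ that vanishes on the positive axis, and let $D_f(z)=\operatorname{Im}(zf'(z)/f(z))$. For a function $F$ on the first quadrant and $0<h\le1/2$, write
$$F^h(r)=2F\big(re^{i(\pi/2-h)}\big)-F\big(re^{i(\pi/2-2h)}\big).$$
Then $r\frac{d}{dr}\psi_f^h=D_f^h$.

**Lemma 10** *If $f$ is a Hurwitz polynomial, then $D_f\ge0$ on the first quadrant and $D_f^h\ge0$. The function $\psi_f^h$ is nondecreasing, with limits $0$ at $r=0$ and $\frac\pi2\deg f$ at $r=\infty$.*

**Proof** The function $D_f$ is bounded and harmonic on the quadrant and continuous up to its boundary. It vanishes on the positive real axis, and $D_f(i\omega)=\omega\operatorname{Re}(f'/f)(i\omega)\ge0$ for $\omega>0$. In logarithmic coordinates, the Poisson formula for a strip gives
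$$D_f\big(re^{i(\pi/2-y)}\big)=\frac1\pi\int_{\mathbb R}\frac{\sin2y}{\cosh2x-\cos2y}\,D_f(ire^x)\,dx\qquad(0<y<\pi/2).$$
So $D_f\ge0$. Since $\sin4h\le2\sin2h$ and $\cos4h\le\cos2h$, the kernel at $y=2h$ is at most twice the kernel at $y=h$. This gives $D_f^h\ge0$. Finally, $\psi_f(re^{i\beta})$ tends to $0$ as $r\to0$ and to $\beta\deg f$ as $r\to\infty$. ■

Suppose now that $Q$ $\alpha$-covers $q$, and take $u$ and $R$ from Lemma 9. Inequality (3), together with its integral along a circular arc starting on the positive axis, gives
$$|D_R(re^{i\beta})|\le\frac{\alpha}{2\cos\beta},\qquad|\psi_R(re^{i\beta})|\le\frac{\beta\alpha}{2\cos\beta}\qquad(0\le\beta<\pi/2).$$
Put $\eta=3\alpha/(2\sin h)$. Since $Q=qu/R$, Lemma 10 applied to $u$ yields
$$D_Q(re^{i\beta})\ge D_q(re^{i\beta})-\frac{\alpha}{2\cos\beta},\qquad D_Q^h\ge D_q^h-\eta,\tag{6}$$
$$\psi_q^h-\frac{\pi\eta}2\ \le\ \psi_Q^h\ \le\ \psi_q^h+\frac\pi2(N-n)+\frac{\pi\eta}2 .\tag{7}$$

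**Proof (Theorem 2)** Let $Q$ have degree $N$ and $\alpha$-cover all of $\mathcal P_n$. For each $r\in[1,\kappa]$ we use $q=(s+r)^n$. It satisfies
$$\psi_q(re^{i\beta})=\frac{n\beta}2,\qquad D_q(re^{i\beta})=\frac n2\tan\frac\beta2 .$$
Thus $\psi_q^h(r)=n\pi/4$. We also have
$$\tan\Big(\frac\pi4-\frac h2\Big)\ge1-h,\qquad\tan\Big(\frac\pi4-h\Big)\le\frac{1-h}{1+h}\le1-2h+2h^2 ,$$
so $D_q^h(r)\ge n(\frac12-h^2)$.

Integrate the second inequality in (6) against $dr/r$, and apply (7) at $r=1$ and $r=\kappa$. This gives
$$\ell\Big(\frac n2-nh^2-\eta\Big)\le\psi_Q^h(\kappa)-\psi_Q^h(1)\le\frac\pi2(N-n)+\pi\eta\le\frac{(1-\varepsilon)n\ell}2+\pi\eta .$$
With $h=\sqrt\varepsilon/2$ we obtain $\eta\ge\varepsilon n\ell/(4(\ell+\pi))$. Since $\sin h\ge0.95h$ for $h\le1/2$,
$$\alpha=\frac23\,\eta\sin h\ge\frac{0.95}{12}\cdot\frac{\varepsilon^{3/2}\ell n}{\ell+\pi}\ge\alpha_0 .$$
Lemma 8 gives the theorem and its version with $\gamma<1$. ■

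**Proof (Theorem 5, bound on $\tau$)** Let $Q$ have degree $n$ and $\alpha$-cover $\mathcal P_n$. Then $u=1$ in Lemma 9, so (3) and (4) hold for both $(s+1)^n/Q$ and $(s+\kappa)^n/Q$. Their quotient is $((s+\kappa)/(s+1))^n$.

Using (3) at $z=\sqrt\kappa$ gives
$$n\Big(\frac1{\sqrt\kappa+1}-\frac1{\sqrt\kappa+\kappa}\Big)\le\frac\alpha{\sqrt\kappa},$$
which is $\alpha\ge n\tanh(\ell/4)$. Using (4) with $x_1=1/n$ and $x_2=n\kappa$ gives
$$n\ell-2\le n\ln\frac{\kappa+x_1}{1+x_1}-n\ln\frac{\kappa+x_2}{1+x_2}\le2\alpha+\ell+2\ln n .$$
Hence $\alpha\ge\alpha_0$, and Lemma 8 applies. ■

**Proof (Theorem 6)** The polynomial supplied by Lemma 8 now has real zeros. It suffices to find $\varepsilon_0>0$ such that a polynomial with negative real zeros and degree at most $(\rho+\varepsilon_0)n$ can $\alpha$-cover $\mathcal P_n$ only if $\alpha\ge\varepsilon_0n$.

Suppose there is no such $\varepsilon_0$. Then for every $k$ there are $n_k$ and $Q_k=\prod_j(s+x_{kj})$, with $x_{kj}>0$ and $\deg Q_k\le(\rho+1/k)n_k$, such that $Q_k$ $(n_k/k)$-covers $\mathcal P_{n_k}$. Along a subsequence, the measures $n_k^{-1}\sum_j\delta_{x_{kj}}$ converge weakly on the compact interval $[0,\infty]$ to a measure $\mu$ of mass at most $\rho$. Put
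$$F(z)=\int\operatorname{Im}\frac{z}{z+x}\,d\mu(x).$$
For $z\notin(-\infty,0]$ the integrand is continuous in $x\in[0,\infty]$, and $F$ is harmonic on this set of $z$.

The first inequality in (6), with $q=(s+\lambda)^{n_k}$, gives in the limit
$$F(z)\ge\operatorname{Im}\frac z{z+\lambda}\qquad(\lambda\in[1,\kappa])$$
on the open first quadrant. By continuity, $F(i\omega)\ge\omega m(\omega)$ for $\omega>0$. On the other hand,
$$\int_0^\infty F(i\omega)\frac{d\omega}\omega=\frac\pi2\,\mu\big((0,\infty)\big)\le\frac{\pi\rho}2=\int_0^\infty m(\omega)\,d\omega .$$
Thus $F(i\omega)=\omega m(\omega)$ for all $\omega>0$. The left side is real-analytic. By (1), the right side is constant on $[1,\kappa]$ but not on $(0,\infty)$, a contradiction. ■

**Proof (Theorem 7, bound on $\tau$)** Let $Q$ have degree $N$ and $\alpha$-cover $\mathcal P_n$. For $\lambda\in\Lambda$ put $f_\lambda=(s-\lambda)(s-\bar\lambda)$, and let $m_h(r)=\frac12\max_{\lambda}D^h_{f_\lambda}(r)$. Applying (6) to $q=f_\lambda^{n/2}$ gives $D_Q^h\ge nm_h-\eta$.

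As $h\to0$, we have $m_h(r)\to rm(r)$ uniformly on compact subsets of $(0,\infty)$. So there are $T>1$ and $h$, depending only on $\Lambda$ and $\varepsilon$, with
$$\int_{1/T}^Tm_h(r)\frac{dr}r\ge\frac\pi2\Big(\rho(\Lambda)-\frac\varepsilon2\Big).$$
By Lemma 10,
$$\frac\pi2N\ge\int_{1/T}^TD_Q^h(r)\frac{dr}r\ge\frac{\pi n}2\Big(\rho(\Lambda)-\frac\varepsilon2\Big)-2\eta\ln T .$$
Hence $\eta\ge\pi\varepsilon n/(8\ln T)$, which means $\alpha\ge c_1n$. Lemma 8 finishes the proof. ■

## Appendix C. Proofs for the canonical form

The first step combines the gradient identity of [2, 3] with the common-multiplier idea of [3].

**Lemma 11** *Let $Q_0$ be Hurwitz of degree $N$ and let $0<\delta\le1/5$. Suppose that for each $q\in\mathcal P_n$ there is a real monic $u$ of degree $N-n$ with $|qu/Q_0-1|\le\delta$ on the imaginary axis. Then the conclusions of Theorem 3 hold for this $Q_0$ and $\delta$, for all targets in $\mathcal T_n(\Lambda)$.*

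**Proof** The set $\mathcal S(Q_0,\delta)$ is a product of closed balls in finite-dimensional normed spaces, so it is compact and convex. No $Q_\theta$ in this set vanishes on the imaginary axis. By continuity of the zeros along the segment from $Q_0$, every $Q_\theta$ is Hurwitz.

For a target $G_*=p/q$, let $\theta_*$ represent $P_*=pu$ and $Q_*=qu$. Then $\|P_*/Q_0-G_*\|\le\delta\|G_*\|$. This proves the approximation claim and shows that $\theta_*\in\mathcal S(Q_0,\delta)$.

The derivative of $G_\theta$ in the direction $\theta-\theta_*$ is
$$\frac{P_\theta-P_*}{Q_\theta}-\frac{P_\theta(Q_\theta-Q_*)}{Q_\theta^2}=\frac{Q_*}{Q_\theta}(G_\theta-G_*).$$
On the axis, $|Q_*/Q_\theta-1|\le2\delta/(1-\delta)\le5\delta/2$. Therefore
$$(\theta-\theta_*)^T\nabla\mathcal L(\theta)=\frac1{2\pi}\int_{\mathbb R}2\operatorname{Re}\Big[\frac{Q_*}{Q_\theta}\Big]\,|G_\theta-G_*|^2\,d\omega\ge(2-5\delta)\mathcal L(\theta).$$
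Condition (c) follows from compactness. ■

**Proof (Theorem 5, converse)** For $\lambda\in[1,\kappa]$ we have $|(s+\lambda)/(s+1)-1|\le\kappa-1$ on the axis. Thus $|q/(s+1)^n-1|\le\kappa^n-1\le1/5$ for every $q\in\mathcal P_n$. Apply Lemma 11 with $u=1$. ■

It remains to construct the multipliers. We use two classical tools: equal-mass discretization of a logarithmic potential [11], and the contour formula for an interpolation error [12].

**Proof (Theorem 3 and the first part of Theorem 7)** We treat a general $\Lambda$ with $\mathcal P_n\neq\emptyset$ and write $\rho=\rho(\Lambda)$. All implied constants depend only on $\Lambda$. We may assume $N=\lceil(\rho+\varepsilon)n\rceil$, since a power of $s+1$ can be appended to both $Q_0$ and $u$.

*Step 1: passage to the disc.* The map $w=(1+s)/(1-s)$ sends $\Lambda$ to a set $\hat\Lambda\subset\{|w|\le r_0\}$ with $0<r_0<1$. Put
$$\Pi_z(t)=\frac{1-|z|^2}{|e^{it}-z|^2},\qquad\hat m(t)=\max_{z\in\hat\Lambda}\frac{\Pi_z(t)+\Pi_{\bar z}(t)}2 .$$
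The function $\hat m$ is even and continuous. By conformal invariance of harmonic measure, its mean is $\rho$.

Until Step 5, $q(w)=\prod_j(w-z_j)$ denotes a real polynomial of degree $n$ with zeros in $\hat\Lambda$. Its power sums $\sigma_k=\sum_jz_j^k$ are real and satisfy $|\sigma_k|\le nr_0^k$. Moreover,
$$\Pi_q(t):=\sum_j\Pi_{z_j}(t)=n+2\sum_{k\ge1}\sigma_k\cos kt\le n\hat m(t).$$

*Step 2: an analytic envelope.* Fix $h_0\in(0,1]$ with $r_0e^{h_0}<1$, and put
$$C_1=\max\Big\{\frac1{2h_0^2},\ \frac{\pi^2}4\sum_{k\ge1}k^2(r_0e^{h_0})^k\Big\},\qquad h=\sqrt{\frac\varepsilon{2C_1}}\le h_0 .$$
The probability density $J(t)=\operatorname{sech}(t/h)/(\pi h)$ on $\mathbb R$ has Fourier transform $\operatorname{sech}(\pi kh/2)$. It is holomorphic with positive real part for $|\operatorname{Im}t|<\pi h/2$. Using convolution over $\mathbb R$, define
$$F=n\,\hat m*J+(N-\rho n)=N+2\sum_{k\ge1}F_k\cos kt,$$
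$$\nu=F-\Pi_q=N-n+2\sum_{k\ge1}\nu_k\cos kt .$$
The function $F$ does not depend on $q$. We can write
$$\nu=(n\hat m-\Pi_q)*J+(\Pi_q*J-\Pi_q)+(N-\rho n).$$
On the strip $|\operatorname{Im}t|\le h$, the first term has nonnegative real part. Since $1-\operatorname{sech}x\le x^2/2$, the second term has modulus at most $C_1nh^2=\varepsilon n/2$ there. Hence
$$\operatorname{Re}\nu(t+iy)\ge\frac{\varepsilon n}2\qquad(t\in\mathbb R,\ |y|\le h).\tag{8}$$

Let $r_1=\max\{r_0,e^{-\pi h/2}\}$, so that $r_1<e^{-h}$. For $|w|>r_1$ define
$$E(w)=w^N\exp\Big(-\sum_{k\ge1}\frac{F_k}{k}w^{-k}\Big).$$
This function does not depend on $q$ either, and
$$\frac{E(w)}{q(w)}=w^{N-n}\exp\Big(-\sum_{k\ge1}\frac{\nu_k}kw^{-k}\Big).$$

*Step 3: interpolation nodes.* The potential $U(w)=\frac1{2\pi}\int_0^{2\pi}\ln|w-e^{it}|\,\nu(t)\,dt$ has the expansion
$$U(e^{y+it})=(N-n)\max\{y,0\}-\sum_{k\ge1}\frac{\nu_k}ke^{-k|y|}\cos kt .$$
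Thus $U=\ln|E/q|$ for $|w|\ge1$. At $w=e^{-h+it}$, comparing the two series and using (8) gives
$$U(w)-\ln\Big|\frac{E(w)}{q(w)}\Big|=\frac12\int_{-h}^h\operatorname{Re}\nu(t+iy)\,dy\ge\frac{h\varepsilon n}2 .\tag{9}$$

By (8), the measure $\nu\,dt/2\pi$ is positive, and its mass is $N-n$. Split the circle into $N-n$ arcs of mass one, and let $V$ be a monic polynomial of degree $N-n$ with one zero chosen from each arc. For $w=e^{y+it}$ with $y\ne0$, the function $x\mapsto\ln|w-e^{ix}|$ has total variation $2\ln\coth(|y|/2)$ over the circle. Summing its oscillations over the arcs gives
$$\big|\ln|V(w)|-U(w)\big|\le2\ln\coth(|y|/2).\tag{10}$$

Put $Y=E/(qV)$. By (9) and (10),
$$|Y(w)|=O\big(h^{-2}e^{-h\varepsilon n/2}\big)\qquad(|w|=e^{-h}).\tag{11}$$

For $|w|=1$ we have $|V(w)|\le|V(e^{1/N}w)|$, factor by factor. For $y>0$, the derivative $\partial_yU(e^{y+it})$ is half the sum of $N-n$ and a Poisson average of $\nu$. It is therefore at most $\max\nu\le\max F=O(N)$. So $U(e^{1/N}w)\le U(w)+O(1)$, and (10) with $y=1/N$ gives
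$$|1/Y(w)|=O(n^2)\qquad(|w|=1).\tag{12}$$

*Step 4: the multiplier.* The function $Y$ is holomorphic on $r_1<|w|<1$. Let $X$ be the part of its Laurent series with negative powers. It is holomorphic for $|w|>r_1$, vanishes at infinity, and satisfies
$$X(w)=\frac1{2\pi i}\oint_{|\zeta|=e^{-h}}\frac{Y(\zeta)}{w-\zeta}\,d\zeta\qquad(|w|>e^{-h}).$$
Put $u=V(Y-X)=E/q-VX$. The first expression extends holomorphically to the unit disc, and the second is holomorphic for $|w|>r_1$. So $u$ is entire. It is asymptotic to $w^{N-n}$ at infinity, and hence is a monic polynomial of degree $N-n$.

Since $qu/E=1-X/Y$, estimates (11) and (12) give
$$\max_{|w|=1}\Big|\frac{qu}{E}-1\Big|=O\big(n^2h^{-3}e^{-h\varepsilon n/2}\big).$$
Both $q$ and $E$ have real coefficients. Replacing the coefficients of $u$ by their real parts therefore preserves this bound.

Set $c_0=1/(2\sqrt{2C_1})$, so that $h\varepsilon n/2=c_0\varepsilon^{3/2}n$. If $C_0\ge1$, the hypothesis $\delta\le1/5$ implies $c_0\varepsilon^{3/2}n\ge1$, and thus $h^{-3}=O(n)$. For $C_0$ large enough we obtain
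$$|qu/E-1|\le\delta/6\qquad(|w|=1).\tag{13}$$

*Step 5: the common denominator.* Fix one admissible $q_0$, with multiplier $u_0$. By (13), $q_0u_0$ has the same winding number on the circle as $E$, namely $N$. So all its zeros lie in the open disc.

To each of the polynomials $f=q,u,q_0u_0$, associate the monic multiple of $(1-s)^{\deg f}f\big(\frac{1+s}{1-s}\big)$. The degree is preserved, because (13) shows that $f(-1)\ne0$. The polynomial $Q_0$ associated with $q_0u_0$ is Hurwitz, and the polynomials associated with $q$ range over $\mathcal P_n$.

In the variable $s$, the ratio $qu/Q_0$ equals the disc ratio $qu/(q_0u_0)$ divided by its value at $w=-1$. By (13), its distance from $1$ on the imaginary axis is at most
$$\Big(\frac{1+\delta/6}{1-\delta/6}\Big)^2-1\le\delta .$$
Lemma 11 completes the proof. ■

**Proof (Corollary 4)** Take $\varepsilon=K(n^{-1}\ln n)^{2/3}$, where $K$ is large in terms of $\kappa$ and $k$, and let $n$ be large. If $N\le\rho n-\varepsilon\ell n/\pi$ and $d\le n^k$, Theorem 2 gives $\tau<n^{-k}$. If $N=\lceil(\rho+\varepsilon)n\rceil$, then $\delta\le1/5$ in Theorem 3. The canonical form is then $1$-wqc, and it has $d=2N\le n^k$ parameters. ■

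## Appendix D. The discrete-time setting

The map
$$G(s)\mapsto\frac{\sqrt2}{w+1}\,G\Big(\frac{w-1}{w+1}\Big)$$
is an isometry from the continuous-time to the discrete-time $\mathcal H_2$ norm. It sends $K_q$ onto the space of strictly proper functions with the transformed poles, and so preserves $\alpha$-covering.

The proof of Lemma 8 applies unchanged to Schur-stable state matrices. Lemma 11 holds with the unit circle in place of the imaginary axis, and (13) already supplies the multipliers in the disc. Theorem 7 therefore also holds for the infinite-horizon discrete-time loss, which is the idealized risk of [3], with $\rho$ equal to the mean of $\hat m$. For example, for poles in $[0,r]$ with $0<r<1$, the threshold ratio $N/n$ is
$$1+\frac1\pi\ln\frac{1+r}{1-r}.$$
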